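# A Short Proof of Convergence for Unified Answer Set Programs with One Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the cycle-gain theorem of Paul, Ray and Saha. The theorem concerns interval-valued programs without knowledge aggregation whose dependency graph has exactly one simple cycle, with constant conjuncts and disjuncts. If the gain of the cycle is less than 1, nonmonotonic iteration converges from every initial state, and the limit gives the unique answer set. The proof rests on one observation: each endpoint computed along the cycle is an affine function of a single endpoint of the input. For the same class of programs, this also yields a necessary and sufficient condition for convergence from every initial state.

## 1 Introduction:

Answer set programming [5] describes nonmonotonic reasoning by logic programs with negation-as-failure. Paul, Ray and Saha [7] extended it to vague and uncertain information. In their Unified Answer Set Programming (UnASP), truth values are sub-intervals of $[0,1]$, ordered as in [8] and combined by the product t-norm. Atoms that depend on themselves are evaluated by *nonmonotonic iteration* (NMI). The central convergence result, [7, Theorem 7], treats a single cycle with constant conjuncts and disjuncts and without knowledge aggregation. It says that NMI converges from any initial state when the *gain* of the cycle is below 1.

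Contraction arguments go back to Banach [1], and Fitting [4] applied them to logic programs. Madrid and Ojeda-Aciego [6] and Cornejo, Lobo and Medina [2] gave sufficient conditions for uniqueness of stable models in related many-valued frameworks, whose semantics differ from that of UnASP.

The only earlier proof of the cycle-gain theorem known to us is the one in [7]. It rebuilds the cycle from two kinds of standard blocks and bounds the Jacobian matrix of each kind. It then argues that some block is a contraction, and finishes with a composition lemma and the contraction mapping theorem. Example 1 below shows that a contracting block need not exist, so that argument has a gap.

Here the whole cycle is treated at once. The affine formula that we use is written down in [7, Definition 14], without proof, in order to define the gain. We derive it directly from the connectives and observe that subtracting two instances of it gives the required estimate. Blocks, derivatives and the search for a contracting step are then unnecessary.

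This note contributes the following.

- The cycle-gain theorem is proved from the definitions, together with the identification of the limit as the unique answer set and an explicit error bound (Theorem 1). No result of [7] is used.
- For the same one-cycle programs, with no restriction on the gain, the cases in which some initial state fails to converge are determined exactly (Theorem 2). This addition is not needed for Theorem 1.

Sections 2 and 3 recall the operators and the semantics. Section 4 describes the iteration and states the results, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Intervals and Logical Operators

The truth space is $\mathscr T=\{[x_1,x_2]:0\le x_1\le x_2\le 1\}$. We regard it as a closed subset of $\mathbb R^2$ with the distance
$$\|x-y\|=\max(|x_1-y_1|,\,|x_2-y_2|).$$
Any two of its elements are at distance at most 1. The connectives of [7] take values in $\mathscr T$ and are given by
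$$
\begin{aligned}
x\wedge c&=[\,c_1x_1,\ c_2x_2\,],\\
x\vee c&=[\,c_1+(1-c_1)x_1,\ c_2+(1-c_2)x_2\,],\\
\neg x&=[\,1-x_2,\ 1-x_1\,],\\
\mathit{not}\ x&=[\,1-x_1,\ 1-x_1\,].
\end{aligned}\tag{1}
$$
Both $\wedge$ and $\vee$ are commutative. UnASP also has a knowledge aggregation operator $\otimes_k$. It is excluded from the class treated in [7, Theorem 7], and from all programs below.

## 3 Syntax and Declarative Semantics

A *transformed program* $P$ has finitely many ground atoms and exactly one rule $b\leftarrow B_b$ for each atom $b$. A literal is an atom or its classical negation. The body $B_b$ is built with $\wedge,\vee,\neg$ from constants in $\mathscr T$, literals $l$, and expressions $\mathit{not}\ l$. Rule weights appear as constants in the bodies.

As in the iterative part of [7], interpretations are strictly consistent. Thus an interpretation $I$ assigns an interval to each atom, and the value $v_I(B)$ of an expression is computed by (1).

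**Definition 1:** An interpretation $I$ is a *supported model* of $P$ if $I(b)=v_I(B_b)$ for every atom $b$. It is *k-minimal* if no other supported model gives every atom an interval at least as wide as $I$ does.

**Definition 2:** The *reduct* $P^I$ is obtained by replacing each $\mathit{not}\ l$ in $P$ by the constant $v_I(\mathit{not}\ l)$. The interpretation $I$ is an *answer set* of $P$ if it is a k-minimal supported model of $P^I$.

## 4 Iterative Computation of the Answer Set:

### 4.1 Dependency graph and NMI iteration:

The *dependency graph* has a node for each atom and for each occurrence of a constant, $\wedge$ or $\vee$. Edges lead from operands to their connective and from each body to its head. Negations are recorded as labels on the edges. A program with an acyclic graph has exactly one supported model, found by evaluating the nodes in topological order.

**Definition 3:** A *one-cycle program* is a transformed program without $\otimes_k$ such that

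1. its dependency graph contains exactly one simple directed cycle, and
2. at each $\wedge$ or $\vee$ node of that cycle, every operand other than the one arriving along the cycle is a constant.

These are the structural hypotheses of [7, Theorem 7]. Rules off the cycle are allowed.

For such a program, NMI chooses one atom $a$ on the cycle. Given $x\in\mathscr T$, it replaces $a$ by $x$ in all bodies. The resulting program is acyclic, and we denote its supported model by $I_x$. The *iteration function* $F:\mathscr T\to\mathscr T$ is defined by $F(x)=I_x(a)$. In other words, $F$ carries $x$ once around the cycle.

From an initial state $x^0\in\mathscr T$, NMI computes
$$x^{n+1}=F(x^n).$$
It stops when $\|x^{n+1}-x^n\|<\epsilon$, for a prescribed $\epsilon>0$. The iteration is said to *converge* if the infinite sequence $(x^n)$ converges.

### 4.2 Conditions for convergence:

**Lemma 1**

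For a one-cycle program with chosen atom $a$, there are real numbers $X,Y,G_1,G_2$ and indices $i,j\in\{1,2\}$ such that
$$F(x)=[\,X+G_1x_i,\ Y+G_2x_j\,]\qquad\text{for all }x\in\mathscr T.\tag{2}$$

**Proof:** See the Appendix.

**Definition 4** ([7, Definition 14])**:** The *gain* of the cycle, observed from $a$, is $G=\max(|G_1|,|G_2|)$.

By (2), $G=\|F([1,1])-F([0,0])\|$. So the gain is well defined, is at most 1, and can be computed by two passes around the cycle.

**Theorem 1 (the cycle-gain theorem, [7, Theorem 7])**

Let $P$ be a one-cycle program whose gain, observed from the chosen atom, is $G<1$. Then:

1. $F$ has exactly one fixed point $x^*$. For every initial state $x^0\in\mathscr T$ and every $n\ge1$,
$$\|x^n-x^*\|\le G^n\qquad\text{and}\qquad\|x^{n+1}-x^n\|\le G^n .$$
In particular, NMI converges to $x^*$, and its stopping test holds once $G^n<\epsilon$.
2. $I_{x^*}$ is the unique answer set of $P$.

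**Proof:** See the Appendix.

**Note:** For convergence it is enough that the gain is below 1 when observed from *some* atom $b$ of the cycle. Cutting the cycle at $a$ and $b$ writes their iteration functions as $F_a=V\circ U$ and $F_b=U\circ V$, with $U$ and $V$ continuous. Hence $F_a^{n+1}=V\circ F_b^{\,n}\circ U$, and convergence at $b$ gives convergence at $a$.

**Example 1:** Consider the program
$$a\leftarrow[\tfrac12,1]\wedge \mathit{not}\ b,\qquad b\leftarrow[\tfrac12,1]\wedge \mathit{not}\ a.$$
Each rule is one block in the sense of [7], and acts by $H(x)=[\tfrac12(1-x_1),\,1-x_1]$. The proof in [7] takes a block with a conjunct other than $[1,1]$ to be a contraction. Here, however, $\|H([1,1])-H([0,0])\|=1$, so neither block is one. The whole cycle acts by
$$F(x)=H(H(x))=[\tfrac14(1+x_1),\ \tfrac12(1+x_1)].$$
Thus $G=\frac12$ and Theorem 1 applies. The answer set gives both atoms the value $[\frac13,\frac23]$.

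**Example 2:** With two cycles, an answer set need not exist. Consider $a\leftarrow a\vee\mathit{not}\ a$, and suppose that $I(a)=[x_1,x_2]$ is an answer set. Supportedness gives $x_1=x_1+(1-x_1)^2$, so $I(a)=[1,1]$. The reduct is then $a\leftarrow a\vee[0,0]$. It also has the supported model $a\mapsto[0,1]$, so $I$ is not k-minimal, a contradiction.

This program is the transform of the normal program $\{a\leftarrow a,\ a\leftarrow\mathit{not}\ a\}$ with weights $[1,1]$. Hence the assertion of [7, Theorem 1], that every normal program has an answer set, fails as stated. Part 2 of Theorem 1 above is proved without it.

Formula (2) also decides convergence when the gain equals 1.

**Theorem 2**

Let $P$ be a one-cycle program of any gain. NMI converges from every initial state, to a limit that may depend on that state, if and only if neither of the following holds:

(a) $F(x)=\neg x$ for all $x\in\mathscr T$;

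(b) there is $k\in\{1,2\}$ such that $F(x)_k=1-x_k$ for all $x\in\mathscr T$.

**Proof:** See the Appendix.

## 5 Conclusion:

On a single cycle with constant conjuncts and disjuncts and without $\otimes_k$, no output endpoint ever depends on both input endpoints. The gain is therefore a Lipschitz constant of the whole iteration function, and the cycle-gain theorem follows. For this class, Theorem 2 also answers the question about necessary conditions raised at the end of [7]. The convergence results of [7] for interconnected cycles and for programs with $\otimes_k$ are not treated here.

## References

[1] S. Banach, Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales, *Fundamenta Mathematicae* 3 (1922), 133–181.

[2] M. E. Cornejo, D. Lobo, J. Medina, Syntax and semantics of multi-adjoint normal logic programming, *Fuzzy Sets and Systems* 345 (2018), 41–62.

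[3] F. Fages, Consistency of Clark's completion and existence of stable models, *Methods of Logic in Computer Science* 1 (1994), 51–60.

[4] M. Fitting, Metric methods: three examples and a theorem, *Journal of Logic Programming* 21 (1994), 113–127.

[5] M. Gelfond, V. Lifschitz, Classical negation in logic programs and disjunctive databases, *New Generation Computing* 9 (1991), 365–385.

[6] N. Madrid, M. Ojeda-Aciego, On the existence and unicity of stable models in normal residuated logic programs, *International Journal of Computer Mathematics* 89 (2012), 310–324.

[7] S. Paul, K. S. Ray, D. Saha, A unified framework for nonmonotonic reasoning with vagueness and uncertainty, arXiv:1910.06902.

[8] K. S. Ray, S. Paul, D. Saha, Preorder-based triangle: a modified version of bilattice-based triangle for belief revision in nonmonotonic reasoning, *Journal of Experimental and Theoretical Artificial Intelligence* 30 (2018), 665–690.

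## 6 Appendix:

• **Proof of Lemma 1:** By Definition 3, $F$ is a composition of maps sending $x$ to $x\wedge c$, $x\vee c$, $\neg x$ or $\mathit{not}\ x$, with $c$ constant. In each line of (1), each endpoint of the output is an affine function of a single endpoint of $x$. The identity map has this property too. Composition preserves it, since an affine function of an affine function of $x_k$ is an affine function of $x_k$. (**Q.E.D**)

• **Proof of Theorem 1:**

*Part 1.* Subtracting two instances of (2) gives
$$\|F(x)-F(y)\|=\max\bigl(|G_1|\,|x_i-y_i|,\ |G_2|\,|x_j-y_j|\bigr)\le G\,\|x-y\|.$$
Since $\mathscr T$ has diameter 1, it follows that
$$\|F^n(x)-F^n(y)\|\le G^n\qquad\text{for all }x,y\in\mathscr T.\tag{3}$$
The rest is Banach's argument [1]. Taking $x=x^0$ and $y=x^m$ gives $\|x^n-x^{n+m}\|\le G^n$ for every $m$. So $(x^n)$ is a Cauchy sequence in the closed set $\mathscr T$, and its limit $x^*$ is fixed by the continuous map $F$. Taking $y=x^*$ in (3) gives $\|F^n(x)-x^*\|\le G^n$ for every $x$, which also excludes any other fixed point.

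*Part 2.* A supported model of $P$ with value $x$ at $a$ remains supported when $a$ is replaced by $x$ in the bodies. It therefore equals $I_x$, and $F(x)=x$. Conversely, if $F(x)=x$, this replacement changes the value of no body under $I_x$, so $I_x$ is a supported model of $P$. By Part 1, $I=I_{x^*}$ is thus the only supported model of $P$.

For any interpretation $J$, the bodies of $P$ and $P^J$ have the same values under $J$. Hence every answer set equals $I$, and $I$ is a supported model of $P^I$.

It remains to check k-minimality. If $\mathit{not}$ occurs on the cycle, then $P^I$ is acyclic (compare Fages [3] for classical programs). Otherwise $P^I$ is a one-cycle program with the same iteration function $F$, and the uniqueness just proved for $P$ applies to it. In both cases $P^I$ has only one supported model, so $I$ is k-minimal. (**Q.E.D**)

• **Proof of Theorem 2:** If (a) or (b) holds, start from $[0,0]$. Some endpoint then alternates between 0 and 1, so the iteration does not converge.

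Now assume that neither holds. In (2), put $f(t)=X+G_1t$ and $g(t)=Y+G_2t$. Since $F([t,t])=[f(t),g(t)]$, these are affine self-maps of $[0,1]$ with $f\le g$. An affine self-map of $[0,1]$ has slope of absolute value below 1, or is the identity, or is the reflection $t\mapsto1-t$. Unless it is the reflection, all its orbits converge.

*Case 1: $(i,j)\ne(2,1)$.* At least one endpoint is updated from its own previous value. Every such endpoint converges, because (b) fails. Any remaining endpoint is an affine function of the previous value of a convergent one, so it converges too.

*Case 2: $(i,j)=(2,1)$.* Suppose that $|G_1G_2|=1$. Then each of $f,g$ is the identity or the reflection, and $f\le g$ forces $f=g$. Two identities give $F([0,1])=[1,0]\notin\mathscr T$, and two reflections give (a). Hence $|G_1G_2|<1$.

Both endpoints of $F^2(x)=[f(g(x_1)),\,g(f(x_2))]$ have slope $G_1G_2$. So for $n\ge2$, inequality (3) holds with $|G_1G_2|^{\lfloor n/2\rfloor}$ in place of $G^n$. As in the proof of Theorem 1, $(x^n)$ is a Cauchy sequence and converges in $\mathscr T$. (**Q.E.D**)
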